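# An elementary proof of the limit theorems for small tolerance regions for directional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Mushkudiani's limit theorems for the coverage of the smallest spherical cap, or circular arc, that contains a prescribed fraction of an i.i.d. sample. The conditions are the original ones: the density is positive on a connected open set and zero elsewhere, and the population minimum volume cap is unique. The density need not be smooth or bounded. No theorem on empirical processes is quoted. The one maximal inequality that we need follows from a one-step recursion, based on the ham sandwich theorem and the Efron–Stein inequality. It yields an $L^1$ approximation of the coverage by a binomial proportion, from which asymptotic normality, the guaranteed coverage and the mean coverage all follow.

Mathematics Subject Classification (2020): 62G15, 62H11, 62G30, 60F05.

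Key words: tolerance region, directional data, minimum volume cap, maximal inequality, ham sandwich theorem, Efron–Stein inequality.

## 1 Introduction

Nonparametric tolerance intervals go back to Wilks (1941), who built them from order statistics. Wald (1943) and Tukey (1947) carried the construction to higher dimensions, and Tukey's statistically equivalent blocks were later adapted to the circle by Ackermann (1985) and to data depth by Li and Liu (2008). Di Bucchianico, Einmahl and Mushkudiani (2001) proposed instead to take the smallest set, within a given class, that holds a prescribed number of observations. Mushkudiani (2000) developed this method for caps on the sphere and arcs on the circle. That paper shows that the coverage is asymptotically normal, provided the density is positive exactly on a connected open set and the population minimum volume cap is unique. It then deduces that the regions are asymptotically correct, both for guaranteed coverage and for mean coverage.

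The proof in Mushkudiani (2000) has four parts. A geometric case analysis shows that the empirical cap is unique and determines how many observations it contains. Consistency is obtained by reference to the work of Di Bucchianico et al. The limit law comes from the central limit theorem of Dudley (1978) for Vapnik–Chervonenkis (VC) classes, together with the Skorohod–Dudley–Wichura representation. Finally, an exponential inequality of Alexander (1984) gives convergence of the means. One could replace the last two parts by a general maximal inequality (Kim and Pollard (1990); van der Vaart and Wellner (1996, Theorem 2.14.1)). The work would then lie in the symmetrization, the entropy bound for VC classes and the chaining argument behind that inequality.

Here we prove the same limit theorems, under the same conditions, without these tools. The starting point is that any set $B$ on the sphere has seven subsets, each with at least $1/16$ of its probability, such that every cap contains or avoids one of them. The largest empirical error over caps within $B$ is therefore controlled by seven errors of the same kind within smaller sets. A variance bound turns this into the inequality $K\le \frac{31}{32}K+4$ for the best constant $K$ in the maximal inequality. Applying that inequality to a thin band around the boundary of the population cap gives an $L^1$ approximation of the coverage, so the means need no separate argument. The proof works for any choice of the empirical cap, so the case analysis is not needed either.

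Several ideas are taken from earlier work. The comparison of the empirical process at the empirical and the population cap, and the compactness argument for consistency, come from Di Bucchianico et al. (2001) and Mushkudiani (2000). Localization by a small envelope, here the band, is used by Kim and Pollard (1990). Our Lemma 1 is a weak form of the partitions devised for range searching by Willard (1982), Yao and Yao (1985) and Yao, Dobkin, Edelsbrunner and Paterson (1989). The statement of our Lemma 2 is, up to its constant, a case of the general maximal inequality above, and handling a finite union of classes by concentration is a familiar device. Our contribution is the recursion that derives Lemma 2 from Lemma 1 and takes the place of chaining. We have not seen it elsewhere.

Section 2 defines the regions and proves the maximal inequality. Section 3 contains the limit theorems, numbered as in Mushkudiani (2000). The regions themselves are unchanged, and we refer to that paper for simulations and a data example.

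## 2 The setup

We work on the sphere and return to the circle in Theorem 4. Let $\mathcal S$ be the surface of the unit ball in $\mathbb R^3$, with geodesic distance $\rho$ and area measure $V$. Let $X_1,X_2,\ldots$ be i.i.d. with a distribution $P$ on $\mathcal S$ that has a density $f$ with respect to $V$. For Borel sets $B\subset\mathcal S$ write

$$P_n(B)=\frac1n\sum_{i=1}^n I_B(X_i),\qquad \alpha_n(B)=\sqrt n\,(P_n(B)-P(B)).$$

The class $\mathfrak C$ of caps consists of the sets

$$C(\eta,r)=\{x\in\mathcal S:\rho(x,\eta)\le r\},\qquad (\eta,r)\in\mathcal S\times[0,\pi].$$

The area of a cap is a strictly increasing function of its radius $r$. Since circles have probability zero, $P(C(\eta,r))$ is continuous in $(\eta,r)$ by dominated convergence.

Fix $t_0\in(0,1)$ and $q\in\mathbb R$. Put $t_n=t_0+q/\sqrt n$ and $k_n=\lceil nt_n\rceil$, and let $n$ be so large that $2\le k_n\le n$. The tolerance region $C_{n,t_0,q}$ is a minimum volume cap (MV-cap) among those with $P_n(C)\ge t_n$. Its center minimizes, over $\eta$, the $k_n$-th smallest of the distances $\rho(X_i,\eta)$, and its radius is the minimum value. This order statistic is jointly continuous in $\eta$ and the data. Hence a minimizer exists and can be chosen measurably, for instance as the lexicographically first one. We allow any measurable choice.

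At most $k_n-1$ observations are strictly closer to the center than the radius. Almost surely the observations are distinct and no four lie on a circle, because the circle through any three has probability zero. Thus the cap contains at most $k_n+2$ observations, and

$$t_n\le P_n(C_{n,t_0,q})\le t_n+\frac3n\quad\text{a.s.}\tag{1}$$

We will use two classical results.

*The ham sandwich theorem* (Stone and Tukey (1942); Matoušek (2003, Theorem 3.1.1)). Given at most three finite Borel measures on $\mathbb R^3$ that vanish on every plane, there is a plane whose two open half-spaces each carry half of each measure.

*The Efron–Stein inequality* (Efron and Stein (1981); Steele (1986)). Let $Y$ be a square integrable function of independent variables $X_1,\ldots,X_n$. Let $Y^{(i)}$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Then $\operatorname{Var}Y\le\frac12\sum_{i=1}^n\mathbb E(Y-Y^{(i)})^2$.

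**Lemma 1** *Every Borel set $B\subset\mathcal S$ with $P(B)=p>0$ has disjoint Borel subsets $B_1,\ldots,B_7$, with $P(B_j)\ge p/16$ for all $j$, such that each cap contains or is disjoint from at least one of them.*

**Proof** Let $\mu=P(\,\cdot\cap B)$. By the ham sandwich theorem, we can bisect $\mu$ with one plane, both halves with a second plane, and three of the four quarters with a third. The planes meet $\mathcal S$ in three circles, with union $\Gamma$. The six eighths and the remaining quarter divide $\mathcal S\setminus\Gamma$ into seven disjoint open sets, each of $\mu$-measure at least $p/8$.

Three circles cut the sphere into at most eight connected regions: the first makes two, the second adds at most two, and the third at most four. Each of our seven sets is therefore a union of at most two regions, and the $j$-th set contains a region $R_j$ with $\mu(R_j)\ge p/16$. Put $B_j=B\cap R_j$.

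The boundary of a cap either lies in $\Gamma$ or meets $\Gamma$ in at most six points. Its part outside $\Gamma$ thus has at most six connected pieces, so it misses some $R_j$. Being connected, this $R_j$ lies entirely inside or entirely outside the cap. □

For Borel sets $B\subset\mathcal S$ define

$$Y_n(B)=\sup_{C\in\mathfrak C}|\alpha_n(B\cap C)|.$$

Approximating caps from outside shows that a fixed countable family of caps gives the same supremum, so $Y_n(B)$ is measurable.

**Lemma 2** *For all $n\ge1$ and all Borel sets $B\subset\mathcal S$,*

$$\mathbb E\,Y_n(B)^2\le 129^2\,P(B).$$

**Proof** Replacing $X_i$ by $X_i'$ changes $Y_n(B)$ by at most $n^{-1/2}$, and does not change it unless $X_i$ or $X_i'$ lies in $B$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}Y_n(B)\le P(B).\tag{2}$$

Fix $n$, and let $K$ be the smallest constant such that $\mathbb EY_n(B)\le K\sqrt{P(B)}$ for every Borel set $B$. It is finite, since $Y_n(B)\le\sqrt n\,(P_n(B)+P(B))$ implies $K\le2\sqrt n$.

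Take $B$ with $P(B)=p>0$ and the sets $B_j$ of Lemma 1, and put $W_j=Y_n(B\setminus B_j)$. If a cap $C$ contains or avoids $B_j$, then $\alpha_n(B\cap C)-\alpha_n((B\setminus B_j)\cap C)$ equals $\alpha_n(B_j)$ or $0$. Hence

$$\begin{aligned}
Y_n(B)&\le\max_j W_j+\max_j|\alpha_n(B_j)|\\
&\le\max_j\mathbb EW_j+\Big(\sum_{j=1}^7(W_j-\mathbb EW_j)^2\Big)^{1/2}+\Big(\sum_{j=1}^7\alpha_n(B_j)^2\Big)^{1/2}.
\end{aligned}$$

Here $\mathbb EW_j\le K\sqrt{15p/16}$ by the definition of $K$, $\operatorname{Var}W_j\le p$ by (2), and $\mathbb E\alpha_n(B_j)^2\le P(B_j)$. Taking expectations and using Jensen's inequality, we get

$$\mathbb EY_n(B)\le K\sqrt{15p/16}+\sqrt{7p}+\sqrt p\le\Big(\frac{31}{32}K+4\Big)\sqrt p .$$

As $B$ was arbitrary, $K\le\frac{31}{32}K+4$, that is, $K\le128$. Together with (2) this gives $\mathbb EY_n(B)^2\le(128^2+1)P(B)$. □

## 3 Main Results

From now on assume that $f>0$ on a connected, relatively open set $A\subset\mathcal S$ and that $f=0$ outside $A$.

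Mushkudiani (2000) leaves the caps of probability $0$ or $1$ out of $\mathfrak C$. This does not change the tolerance regions. Indeed, almost surely every MV-cap defined above has radius in $(0,\pi)$ and has on its boundary an observation lying in the open set $A$, so its probability is in $(0,1)$.

**Theorem 1** *Let $t_0\in(0,1)$, and suppose that exactly one cap $C_{t_0}$ has minimum area among the caps of probability $t_0$. Then for each $q\in\mathbb R$, as $n\to\infty$,*

$$\mathbb E\left|\sqrt n\,(t_0-P(C_{n,t_0,q}))+q-\alpha_n(C_{t_0})\right|\to0.\tag{3}$$

*In particular, with $Z$ standard normal,*

$$\sqrt n\,(t_0-P(C_{n,t_0,q}))+q\xrightarrow{d}Z\sqrt{t_0(1-t_0)}.\tag{4}$$

The proof uses one more lemma, which is deterministic. Abbreviate $C_n=C_{n,t_0,q}$ and write $C_{t_0}=C(\eta_0,r_0)$, where $0<r_0<\pi$. Put

$$T_\delta=\{x\in\mathcal S:|\rho(x,\eta_0)-r_0|\le\delta\},\qquad D_n=\sup_{C\in\mathfrak C}|P_n(C)-P(C)|=\frac{Y_n(\mathcal S)}{\sqrt n}.$$

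**Lemma 3** *In the setting of Theorem 1, for each $\delta>0$ there is an $\varepsilon>0$, depending neither on $n$ nor on the data, such that $C_n\triangle C_{t_0}\subset T_\delta$ whenever $D_n<\varepsilon$ and $|t_n-t_0|<\varepsilon$.*

**Proof** A cap of probability at least $t_0$ can be shrunk about its center to one of probability exactly $t_0$. So by uniqueness of $C_{t_0}$, the compact sets

$$\Theta_\gamma=\{(\eta,r):r\le r_0+\gamma,\ P(C(\eta,r))\ge t_0-\gamma\}$$

decrease to the single point $(\eta_0,r_0)$ as $\gamma\downarrow0$. Choose $\gamma\in(0,\pi-r_0)$ such that $\rho(\eta,\eta_0)+|r-r_0|<\delta$ on $\Theta_\gamma$. By the triangle inequality, $C(\eta,r)\triangle C_{t_0}\subset T_\delta$ for all $(\eta,r)\in\Theta_\gamma$.

Since $0<t_0<1$, the function $\rho(\cdot,\eta_0)$ takes values both below and above $r_0$ on the connected set $A$. The open set $\{x\in A:r_0<\rho(x,\eta_0)<r_0+\gamma\}$ is therefore nonempty, and so $C^+=C(\eta_0,r_0+\gamma)$ has $P(C^+)>t_0$. Take

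$$\varepsilon=\tfrac12\min\{\gamma,\ P(C^+)-t_0\}.$$

Suppose $D_n<\varepsilon$ and $|t_n-t_0|<\varepsilon$. Then $P_n(C^+)>t_0+\varepsilon>t_n$, so the radius of $C_n$ is at most $r_0+\gamma$. Also $P(C_n)>t_n-\varepsilon>t_0-\gamma$. Hence the parameters of $C_n$ lie in $\Theta_\gamma$. □

**Proof of Theorem 1** Fix $\delta>0$, take $\varepsilon$ from Lemma 3, and let $n$ be so large that $|t_n-t_0|<\varepsilon$. Put $\Delta_n=|\alpha_n(C_n)-\alpha_n(C_{t_0})|$.

If $D_n<\varepsilon$, the two caps agree outside $T_\delta$, so $\Delta_n\le2Y_n(T_\delta)$. Otherwise $Y_n(\mathcal S)\ge\varepsilon\sqrt n$, and we use $\Delta_n\le2Y_n(\mathcal S)$. In both cases

$$\Delta_n\le2Y_n(T_\delta)+\frac{2Y_n(\mathcal S)^2}{\varepsilon\sqrt n}.$$

By Lemma 2, $\limsup_n\mathbb E\Delta_n\le258\sqrt{P(T_\delta)}$. As $\delta\downarrow0$ the bands $T_\delta$ decrease to a circle, which has probability zero. Hence $\mathbb E\Delta_n\to0$. Now

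$$\sqrt n\,(t_0-P(C_n))+q=\alpha_n(C_n)-\sqrt n\,(P_n(C_n)-t_n),$$

and by (1) the last term is a.s. at most $3/\sqrt n$ in absolute value. This proves (3). Since $nP_n(C_{t_0})$ is binomial with parameters $n$ and $t_0$, (4) follows from (3) and the de Moivre–Laplace theorem. □

The statements on guaranteed coverage and on mean coverage can now be read off. For $\alpha\in(0,1)$ define $q_\alpha$ by $\mathbb P\{Z\sqrt{t_0(1-t_0)}\le q_\alpha\}=1-\alpha$.

**Theorem 2** *In the setting of Theorem 1, for each $\alpha\in(0,1)$,*

$$\lim_{n\to\infty}\mathbb P\{P(C_{n,t_0,q_\alpha})\ge t_0\}=1-\alpha.$$

**Proof** The event in question says that the left-hand side of (4), with $q=q_\alpha$, is at most $q_\alpha$. The limit law in (4) is continuous, so the probability tends to $1-\alpha$. □

**Theorem 3** *In the setting of Theorem 1, for each $q\in\mathbb R$,*

$$\mathbb EP(C_{n,t_0,q})=t_0+\frac q{\sqrt n}+o(n^{-1/2}),\qquad n\to\infty.$$

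*In particular, the mean coverage tends to $t_0$ for every $q$, and equals $t_0+o(n^{-1/2})$ for $q=0$.*

**Proof** Combine (3) with $\mathbb E\alpha_n(C_{t_0})=0$. □

**Remark** The same lemmas give the asymptotic minimality of the regions. By Lemma 2, $\sum_m\mathbb ED_{m^2}^2<\infty$, so $D_{m^2}\to0$ a.s. Since $nD_n$ changes by at most $1$ when an observation is added, $D_n\to0$ a.s. In the setting of Theorem 1, Lemma 3 then shows that $V(C_{n,t_0,q}\triangle C_{t_0})\to0$ a.s.

For circular data, let $\mathcal S$ be the unit circle and $V$ arc length. The sets $C(\eta,r)$ are then the closed arcs.

**Theorem 4** *Let $P$ have a density on the circle that is positive on a connected open set and zero elsewhere. Let $t_0\in(0,1)$, and suppose that the shortest arc of probability $t_0$ is unique. Then the conclusions of Theorems 1, 2 and 3 hold for the shortest arcs of empirical measure at least $t_n$.*

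**Proof** An arc has at most two boundary points and the observations are a.s. distinct, so (1) holds. For Lemma 1, cut the circle into seven open arcs $R_j$ with $P(B\cap R_j)=p/7$, and put $B_j=B\cap R_j$. The endpoints of any arc miss some $R_j$, which the arc then contains or avoids. The other proofs are unchanged, with the two endpoints in the role of the boundary circle. □

## References

Ackermann, H. (1985). Verteilungsfreie Toleranzbereiche für zirkuläre Daten. *EDV in Medizin und Biologie* **16**, 97–99.

Alexander, K. S. (1984). Probability inequalities for empirical processes and a law of the iterated logarithm. *Ann. Probab.* **12**, 1041–1067.

Di Bucchianico, A., J. H. J. Einmahl, and N. A. Mushkudiani (2001). Smallest nonparametric tolerance regions. *Ann. Statist.* **29**, 1320–1343. Earlier version: Memorandum COSOR 98-16, Eindhoven University of Technology, 1998.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6**, 899–929.

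Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Li, J. and R. Y. Liu (2008). Multivariate spacings based on data depth: I. Construction of nonparametric multivariate tolerance regions. *Ann. Statist.* **36**, 1299–1323.

Matoušek, J. (2003). *Using the Borsuk–Ulam theorem.* Springer, Berlin.

Mushkudiani, N. A. (2000). Small nonparametric tolerance regions for directional data. *SPOR-Report 2000-06, Eindhoven University of Technology.*

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14**, 753–758.

Stone, A. H. and J. W. Tukey (1942). Generalized "sandwich" theorems. *Duke Math. J.* **9**, 356–359.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions – the continuous case. *Ann. Math. Stat.* **18**, 529–539.

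van der Vaart, A. W. and J. A. Wellner (1996). *Weak convergence and empirical processes.* Springer, New York.

Wald, A. (1943). An extension of Wilks' method for setting tolerance limits. *Ann. Math. Stat.* **14**, 45–55.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Stat.* **12**, 91–96.

Willard, D. E. (1982). Polygon retrieval. *SIAM J. Comput.* **11**, 149–165.

Yao, A. C. and F. F. Yao (1985). A general approach to $d$-dimensional geometric queries. *Proc. 17th ACM Symposium on Theory of Computing*, 163–168.

Yao, F. F., D. P. Dobkin, H. Edelsbrunner, and M. S. Paterson (1989). Partitioning space for range queries. *SIAM J. Comput.* **18**, 371–384.
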